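# ELFVING'S THEOREM WITH FEEDBACK AND THE EFFICIENCY BOUND FOR POPULATION DESIGNS

Claude

*Autonomous unpublished manuscript*

We consider experiments in which many independent subjects are each measured $m$ times and one function of the population parameters is to be estimated. We show that the locally $c$-optimal design is not the efficiency bound if the conditions for a subject may depend on that subject's earlier responses. The bound over all sequential procedures is determined and attained, and the optimal designs are characterized by an enlarged Elfving set. For normal responses nothing is gained if the covariance is known. If it contains parameters, the optimal variance can fall by a factor arbitrarily close to $m$, and never by more. With $q$ random effects the largest factor is of order $\min(m,q)$. In every random coefficient regression model with $m\ge 8q$, the largest factor available to two-stage designs is, up to absolute constants, the Dvoretzky dimension of the classical Elfving set. Explicit results are given for a pharmacokinetic model and for matrix sampling.

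*AMS subject classification.* 62K05, 62L05.

*Key words and phrases.* $c$-optimal design, Elfving's theorem, random effects, variance components, sequential design, Dvoretzky's theorem.

**1. Introduction.** Mixed effects models are the standard tool for experiments in which many subjects are each measured a few times. Their design theory rests on the local optimality of Chernoff (1953). Each subject receives a schedule of $m$ experimental conditions, and the schedules and their proportions are chosen to optimize the Fisher information at a guessed parameter [see Mentré, Mallet and Baccar (1997) or Dette, Pepelyshev and Holland-Letz (2010)]. The guess may be replaced by an estimate from earlier subjects [see D'Argenio (1981), Dette, Bornkamp and Bretz (2013) or Li and Zhao (2024)]. Such procedures can match the locally optimal design, but cannot beat it to first order. This is why that design serves as the benchmark.

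For one linear combination of the coefficients in a regression with regression functions $f$, Elfving (1952) described the optimal designs through the boundary of the set

$$\mathcal E=\operatorname{conv}\{\pm f(x)\mid x\in\mathcal X\}.\tag{1.1}$$

Dette and Holland-Letz (2009) extended this description to models whose variance depends on the parameters, and applied it to a linearized random effects model with one observation per subject. Several correlated observations per subject are covered by Holland-Letz, Dette and Pepelyshev (2011) and by the multiresponse theory of Sagnol (2011). In all of this work a schedule is fixed before the first response of the subject is seen.

Here we ask for the best precision without this restriction. The early responses of a subject carry information about its own random effect, so they may help to choose its later conditions even when the population parameter is known. We call this *feedback*. Following up selected subjects is known to pay in particular problems [see Lander and Botstein (1989), Schildcrout, Garbett and Heagerty (2013) and Wang et al. (2022)]. For linear functionals of a Gaussian process with known covariance, adaptation is known to be useless [Wasilkowski and Woźniakowski (1984)]. The covariance sampling schemes of Castro, Lugosi and Savalle (2014) and Pavez and Ortega (2018) adapt between samples and not within them. We are not aware of an efficiency bound for population designs with feedback, or of a general result on the size of the gain. It turns out that, for normal responses, the gain comes from the feature studied by Dette and Holland-Letz (2009): parameters in the variance.

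Section 2 introduces the model. In Section 3 we extend Elfving's theorem to designs with feedback and prove that the resulting variance $V$ is the efficiency bound for all sequential procedures. Sections 4 and 5 contain the main results, which compare $V$ with the classical optimum $V_0$. For normal responses we prove $V_0\le mV$ with a sharp constant, and show that the largest ratio with $q$ random effects is of order $\min(m,q)$. For random coefficient regression we solve the design problem explicitly as $m\to\infty$, and we determine the largest two-stage gain from the geometry of (1.1). Section 6 contains two examples. In the second, the ratio $V_0/V$ tends to $1+4(m-2)/(3\pi)$ for almost all signed sums of the covariances of a large number of variables.

**2. $c$-optimal designs with feedback.** Let $\mathcal X$ be a compact metric space and let $\Theta\subset\mathbb R^p$ be open. Under a *schedule* $x=(x_1,\dots,x_m)\in\mathcal X^m$, the responses $Y_1,\dots,Y_m$ of a subject have a positive density $P_\theta(y\mid x)$ on $\mathbb R^m$. The law of $Y_1,\dots,Y_t$ depends only on $x_1,\dots,x_t$. Different subjects are independent. We write $s=s_\theta=\nabla_\theta\log P_\theta$ for the score and $I(x)$ for the Fisher information of the schedule. A *fixed design* is a probability measure $\xi$ on $\mathcal X^m$, with information matrix $M(\xi)=\int I\,d\xi$.

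A *rule* specifies each $x_t$ as a measurable function of $Y_1,\dots,Y_{t-1}$. A *design with feedback* $\zeta$ draws a rule at random. Equivalently, it draws each $x_t$ from a Markov kernel given the past of the subject. The data then have law $P_\theta(y\mid x)\Lambda_\zeta(dx,dy)$, where $\Lambda_\zeta$ does not depend on $\theta$ and its $y$-marginal is Lebesgue measure. Thus the score is still $s$, and the information matrix is

$$M(\zeta)=\mathrm E_\zeta[ss^T].\tag{2.1}$$

We assume that at each $\theta$ some fixed design has a nonsingular information matrix. We also assume that $P_\theta$ and its first two $\theta$-derivatives are continuous in $(\theta,x,y)$, and that each point of $\Theta$ is the center of a ball $U$ with

$$\int\sup_{x\in\mathcal X^m}\ \sup_{\theta,\theta'\in U}(1+|s_{\theta'}|^3)(P_\theta+|\nabla P_\theta|+|\nabla^2P_\theta|)\,dy<\infty.\tag{2.2}$$

Condition (2.2) holds for normal responses whose mean and positive definite covariance matrix have two jointly continuous $\theta$-derivatives. It also holds, without linearization, in the nonlinear mixed model

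$$Y_t=\eta(x_t,b)+\epsilon_t,\qquad b\sim\mathcal N(\beta,\Omega),\qquad\theta=(\beta,\Omega),\quad\Omega>0,\tag{2.3}$$

if $\eta$ is continuous and grows at most exponentially in $|b|$. Here and below the $\epsilon_t$ are standard normal and independent of each other and of $b$.

To verify this, fix a small $a>0$. If $U$ is small, both $1+|s_{\theta'}|^3$ and $(P_\theta+|\nabla P_\theta|+|\nabla^2P_\theta|)/P_{\theta'}$ are bounded by a multiple of $\mathrm E_{\theta'}[e^{a|b|^2}\mid y]$. By Jensen's inequality the integrand in (2.2) is at most a multiple of

$$\int\sup_x\prod_te^{-(y_t-\eta(x_t,b))^2/2}\,e^{-\delta|b|^2}\,db$$

for some $\delta>0$. The integral of the supremum over $y$ is $O\{(1+\sup_x|\eta(x,b)|)^m\}$, which gives (2.2).

Let $\psi(\theta)$ be the quantity of interest, with $\psi$ twice continuously differentiable and $c=\nabla\psi(\theta)\ne0$. We use the representation

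$$c^TM^-c=\sup_d\{2c^Td-d^TMd\},\tag{2.4}$$

which is infinite if $c\notin\operatorname{Range}(M)$. Define

$$V=\inf_\zeta c^TM^-(\zeta)c,\qquad H(d)=\sup_\zeta d^TM(\zeta)d.$$

A design attaining $V$ is called *$c$-optimal with feedback*. The same quantities for fixed designs are denoted by $V_0$ and $H_0(d)$. Matrix inequalities refer to the Loewner order, and $C$ denotes an absolute constant whose value may change.

**3. Elfving's theorem for designs with feedback.** We define the Elfving set with feedback by

$$\mathcal R=\operatorname{conv}\{\mathrm E_\zeta[\varepsilon s]\mid\zeta\text{ is a rule},\ \mathrm E_\zeta\varepsilon^2\le1\},\tag{3.1}$$

where $\varepsilon$ ranges over functions of the data of one subject. For $m=1$ and a normal response, this is the set of Dette and Holland-Letz (2009). The proof of the next result applies the usual duality of $c$-optimality to the larger class of designs.

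THEOREM 3.1. (a) *We have $V=\max_{d\ne0}(c^Td)^2/H(d)$. The support function of $\mathcal R$ is $\sqrt H$, and*

$$H(d)=\max_{x_1}\int\max_{x_2}\int\cdots\max_{x_m}\int(d^Ts)^2P_\theta(y\mid x)\,dy_m\cdots dy_1.\tag{3.2}$$

(b) *A design using the rules $\zeta_r$ with probabilities $p_r>0$ is $c$-optimal with feedback if and only if there are $\gamma>0$ and functions $\varepsilon_r$ with $\mathrm E_{\zeta_r}\varepsilon_r^2=1$ such that*

$$\gamma c=\sum_rp_r\mathrm E_{\zeta_r}[\varepsilon_rs]\in\partial\mathcal R.\tag{3.3}$$

*In this case $V=\gamma^{-2}$.*

(c) *There is a $c$-optimal design with at most $p$ rules, all of which attain $H(d)$ for the same vector $d$.*

PROOF. Let $\varphi$ be the standard normal density. The measures $\prod_t\varphi(y_t)\Lambda_\zeta$ are exactly the probability measures under which each $y_t$ is standard normal and independent of $(x_1,\dots,x_t,y_1,\dots,y_{t-1})$. These conditions are linear and weakly closed, so they define a convex, weakly compact set. By (2.2), $M(\zeta)$ is the integral of a continuous function that is dominated by an integrable function of $y$, and the law of $y$ is fixed. Hence the matrices $M(\zeta)$ form a compact convex set.

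Formula (3.2) follows by backward induction. For almost all responses the successive integrals are continuous in the conditions, so maximizers can be selected measurably.

Since $H$ is coercive, (2.4) and the minimax theorem give

$$V=\max_d\{2c^Td-H(d)\}=\max_{d\neq0}(c^Td)^2/H(d).$$

Let $d$ attain the first maximum. Every optimal matrix $M$ forms a saddle point with $d$, so

$$Md=c,\qquad d^TMd=H(d)=V.\tag{3.4}$$

Almost every rule $\zeta_r$ used by an optimal design therefore satisfies $d^TM(\zeta_r)d=V$. With $\gamma=V^{-1/2}$ and $\varepsilon_r=\gamma d^Ts$, we obtain the representation in (3.3).

The vectors $M(\zeta_r)d$ lie in one affine hyperplane and have mean $c$. By Carathéodory's theorem, $c$ is a convex combination of at most $p$ of them. The corresponding mixture satisfies (3.4), which proves (c).

Conversely, suppose that $\gamma c=\sum_rp_r\mathrm E_{\zeta_r}[\varepsilon_rs]$ with $\mathrm E_{\zeta_r}\varepsilon_r^2\le1$, and let $\zeta$ be the mixture. By the Cauchy–Schwarz inequality, $\gamma^2(c^Tv)^2\le v^TM(\zeta)v$ for every $v$. Thus $c^TM^-(\zeta)c\le\gamma^{-2}$. The two directions show that $\mathcal R=\{c\mid V(c)\le1\}$, the unit ball of the norm dual to $\sqrt H$. This completes the proof of (a) and (b). □

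The same argument gives $V_0=\max_d(c^Td)^2/H_0(d)$. Note that $H_0$ is obtained from (3.2) by moving all maxima in front of the integrals.

COROLLARY 3.2. *For any class $\mathcal Z$ of designs with feedback,*

$$\sup_{c\ne0}\frac{V_0(c)}{\inf_{\zeta\in\mathcal Z}c^TM^-(\zeta)c}=\sup_{\zeta\in\mathcal Z}\ \sup_{d\neq0}\frac{d^TM(\zeta)d}{H_0(d)}.$$

PROOF. The inequality $\le$ follows from (2.4) and the formula for $V_0$. For the converse take $c=M(\zeta)d$. Then $c^TM^-(\zeta)c=d^TM(\zeta)d$ and $V_0(c)\ge\{d^TM(\zeta)d\}^2/H_0(d)$. □

A *sequential procedure* takes $m$ measurements on each of $n$ subjects. At every step it may choose the subject and the condition from all data of all subjects, with randomization. The next result shows that this freedom gives nothing beyond $V$.

THEOREM 3.3. *For every $\theta_0\in\Theta$,*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\ \inf\sup_{|\theta-\theta_0|\le\delta}n\,\mathrm E_\theta\{\hat\psi-\psi(\theta)\}^2\ge V(\theta_0),$$

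*where the infimum is over all sequential procedures and estimators. Suppose that some fixed design admits a locally uniformly root-$n$ consistent estimator of $\theta$. Then there is a procedure, not depending on $\theta_0$, for which*

$$\sqrt n\{\hat\psi-\psi(\theta_n)\}\to\mathcal N(0,V(\theta_0))$$

*in distribution under $\theta_n$, whenever $\theta_n\to\theta_0$. For procedures that fix each schedule before the subject's first measurement, both statements hold with $V_0$ in place of $V$.*

PROOF. The score of the experiment is the sum of the subjects' scores $s_i$. Each $s_i$ is a sum of conditional scores, which are martingale differences attached to different steps of the procedure. Hence the $s_i$ are uncorrelated.

Generate all responses from independent uniform variables. Condition on the variables of the subjects other than $i$ and on the external randomization. Then subject $i$ is measured according to a rule, so $\mathrm E(d^Ts_i)^2\le H(d)$. The information in direction $d$ is therefore at most $nH(d)$.

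By (2.2), $H(d)$ is jointly continuous in $(d,\theta)$. Apply the van Trees inequality [Gill and Levit (1995)] on a short segment through $\theta_0$ in direction $d$. Letting $n\to\infty$ and then shrinking the segment gives the lower bound $(c^Td)^2/H(d)$. Now maximize over $d$.

For the second statement, use $k=\lceil n^{2/3}\rceil$ subjects to obtain $\tilde\theta$ with error $O_P(n^{-1/3})$. Round it to a grid of mesh $1/n$, which avoids questions of measurability. Apply a design that is optimal at $\tilde\theta$ to the other subjects. With $d$ from (3.4) at $\tilde\theta$, put

$$\hat\psi=\psi(\tilde\theta)+\frac1{n-k}\sum_{i>k}d^Ts_{\tilde\theta,i}.$$

The vector $d$ is locally bounded in $\tilde\theta$, since $H(d)=c^Td$. Given $\tilde\theta$, the summands are independent and identically distributed. By (2.2) and Taylor's formula, their mean is

$$\nabla\psi(\tilde\theta)^T(\theta_n-\tilde\theta)+O(|\theta_n-\tilde\theta|^2).$$

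Their variance is $V(\tilde\theta)+O(|\theta_n-\tilde\theta|)$, and their third absolute moment is bounded. The conditional bias of $\hat\psi$ is thus $O_P(n^{-2/3})$. Lyapunov's theorem and the continuity of $V$ give the limit. The same proof applies to fixed schedules. □

REMARK 3.4. In model (2.3), let $S_d(b)$ be the score in direction $d$ that one would have if $b$ were observed. Then $d^Ts=\mathrm E[S_d(b)\mid\text{data}]$, and

$$H(d)=\mathrm ES_d^2-\min_\zeta\mathrm E_\zeta\operatorname{Var}\{S_d(b)\mid\text{data}\}.\tag{3.5}$$

An optimal population design can therefore be built from at most $p$ Bayes rules, all for predicting the same function of the subject's own random effect.

**4. The gain from feedback for normal responses.** We now suppose that the responses are jointly normal under every schedule. An important case is the model with $q$ random effects,

$$Y_t=\mu(x_t,\theta)+g(x_t,\theta)^Tb+\sigma(x_t,\theta)\epsilon_t,\qquad b\sim\mathcal N(0,I_q),\quad\sigma>0,\tag{4.1}$$

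where $\mu$, $g$ and $\sigma$ have two jointly continuous $\theta$-derivatives. It includes heteroscedastic linear mixed models and the usual linearization of (2.3). Let $\Gamma(m,q)$ be the supremum of $V_0/V$ over all models (4.1), all $\theta$ and all $c$.

THEOREM 4.1. *Suppose that the responses are normal. For every design with feedback $\zeta$ there is a fixed design $\xi$ with*

$$M(\zeta)\le m\,M(\xi).$$

*If the covariance matrix does not depend on $\theta$, one can achieve $M(\zeta)=M(\xi)$. In particular $V\le V_0\le mV$. The constant is sharp: $\Gamma(m,q)=m$ whenever $q\ge m-1$.*

PROOF. Given the past, $Y_t$ is normal with a mean $\nu_t$ that is affine in the earlier responses and a variance $\tau_t^2$ that depends only on $x_1,\dots,x_t$. Under every design the innovations $z_t=(Y_t-\nu_t)/\tau_t$ are independent and standard normal. Put $\bar z_t=(1,z_1,\dots,z_{t-1})^T$. Then

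$$\nabla\nu_t/\tau_t=A_t\bar z_t,\qquad\nabla\log\tau_t=\kappa_t,$$

where the matrix $A_t$ and the vector $\kappa_t$ depend only on $x_1,\dots,x_t$. The score is $\sum_t\{A_t\bar z_tz_t+\kappa_t(z_t^2-1)\}$. Therefore

$$M(\zeta)=\sum_t\mathrm E_\zeta[A_t\bar z_t\bar z_t^TA_t^T+2\kappa_t\kappa_t^T],\qquad I(x)=\sum_t(A_tA_t^T+2\kappa_t\kappa_t^T).\tag{4.2}$$

Since $\bar z_t\bar z_t^T\le|\bar z_m|^2I$ and $|\bar z_m|\ge1$, we obtain

$$M(\zeta)\le\mathrm E_\zeta[|\bar z_m|^2I(x)].$$

As $\mathrm E|\bar z_m|^2=m$, we may take for $\xi$ the law of the realized schedule, reweighted by $|\bar z_m|^2/m$. If the covariance is free of $\theta$, only the first column of $A_t$ can be nonzero. Then (4.2) gives $M(\zeta)=\mathrm E_\zeta I(x)$.

For sharpness it suffices to take $q=m-1\ge1$. Let $\mathcal X=\{1,\dots,K\}$. Choose unit vectors $u_i\in\mathbb R^m$ and vectors $v_i\in\mathbb R^q$, any $q$ of the latter being linearly independent. Put $\bar b=(1,b^T)^T$ and let the response at $i$ be

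$$Y=L^iv_i^Tb+\theta\,u_i^T\bar b+\epsilon.\tag{4.3}$$

The parameter is scalar, so $V_0/V=H(1)/H_0(1)$. We work at $\theta=0$ and let $L\to\infty$.

Suppose first that a schedule has at most $q$ distinct points. The contrasts between replicates are independent of the averages and carry no information. After division by $L^i$, the averages have a nonsingular limiting covariance matrix, and the $\theta$-derivatives of their mean and covariance tend to zero. So the information tends to zero.

Otherwise the schedule consists of points $i_1>\dots>i_m$. Write $v_{i_m}=\sum_{j\le q}\alpha_jv_{i_j}$, and replace the responses by

$$L^{-i_j}Y_j\quad(j\le q),\qquad Y_m-\sum_{j\le q}\alpha_jL^{i_m-i_j}Y_j.$$

Their mean and covariance matrix converge, together with the $\theta$-derivatives, to those of

$$v_{i_j}^Tb\quad(j\le q),\qquad\theta\,u_{i_m}^T\bar b+\epsilon_m.$$

In this limit the first $q$ variables determine $b$, and the information is $\mathrm E(u_{i_m}^T\bar b)^2=1$. Hence $H_0(1)\to1$.

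With feedback, measure at the $q$ largest points first, and then choose the last point to maximize $(A_m\bar z_m)^2$. The same convergence and (4.2) give

$$\liminf_{L\to\infty}H(1)\ge\mathrm E\max_{i\le K-q}(u_i^T\bar b)^2.$$

If these $u_i$ form a fine net of the sphere, the right side is arbitrarily close to $\mathrm E|\bar b|^2=m$. □

The comparison in Theorem 4.1 is in the Loewner order, so it also bounds the gain in $D$-, $A$- and $E$-efficiency.

A bound that is uniform in $m$ needs a different argument. Let $f:\mathcal X\to\mathbb R^r$ be continuous, let $\Omega\ge0$, and let $D$ be symmetric. For a schedule let $F$ have rows $f(x_t)^T$, and put $N=F^TF$ and $\Sigma=I+F\Omega F^T$. If the responses are centered normal with covariance $\Sigma+\tau FDF^T$, the score at $\tau=0$ is

$$S_D=\tfrac12\{w^TDw-\operatorname{tr}(DJ)\},\qquad w=F^T\Sigma^{-1}Y,\quad J=F^T\Sigma^{-1}F.\tag{4.4}$$

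For a fixed schedule, $\mathrm E_xS_D^2=\frac12\operatorname{tr}(DJDJ)$. Moreover $J=J(N)=N(I+\Omega N)^{-1}$, and the ridge regression identity gives

$$v^TJ(N)v=\min_h\{h^T\Omega h+(v-\Omega h)^TN(v-\Omega h)\},\tag{4.5}$$

with the minimum at $h=J(N)v$. Thus $J$ is increasing in $N$, and $J(\lambda N)\le\lambda J(N)$ for $\lambda\ge1$. Define

$$\mathcal N=m\operatorname{conv}\{f(x)f(x)^T\mid x\in\mathcal X\},\qquad\rho=\max_{N,N'\in\mathcal N}\operatorname{tr}\{DJ(N)DJ(N')\}.$$

LEMMA 4.2. *Every design with feedback satisfies*

$$\mathrm E_\zeta S_D^2\le\mathrm E_\zeta[w^TDJDw]\le r\rho.\tag{4.6}$$

*If $m\ge8r$, then $\rho\le128\max_x\mathrm E_xS_D^2$.*

PROOF. Let $\Sigma=LL^T$ be the Cholesky factorization and let $a_t^T$ be the $t$th row of $L^{-1}F$. Then $a_t$ depends only on $x_1,\dots,x_t$. We have $J=\sum_ta_ta_t^T$ and $w=w_m$, where $w_t=\sum_{j\le t}a_jz_j$ is a martingale. Expanding (4.4) gives

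$$\mathrm E_\zeta S_D^2=\sum_t\mathrm E_\zeta\{(a_t^TDw_{t-1})^2+\tfrac12(a_t^TDa_t)^2\}.\tag{4.7}$$

In the decomposition

$$a_t^TDw=a_t^TDw_{t-1}+\sum_{j\ge t}a_t^TDa_jz_j$$

the terms are orthogonal. So the $t$th summand in (4.7) is at most $\mathrm E_\zeta(a_t^TDw)^2$, which proves the first inequality.

Next put $\bar J=\mathrm E_\zeta J=\mathrm E_\zeta[ww^T]$. Almost surely $ww^T\le(w^T\bar J^-w)\bar J$ and $\operatorname{tr}(DJD\bar J)\le\rho$. Since $\mathrm E_\zeta[w^T\bar J^-w]\le r$, the second inequality follows.

For the last assertion we show that every $\bar N\in\mathcal N$ admits a schedule with $N_0\ge\bar N/4$. We use the barrier method of Batson, Spielman and Srivastava (2012). After restricting to the range of $\bar N$ and changing coordinates, assume that $\bar N/m=\int ff^Td\nu=I$ for a probability measure $\nu$.

Suppose that $G>0$ and $\operatorname{tr}G^{-1}\le1/2$, and put $G_1=G-I/2$. Then $G_1\ge3G/4$, so $\operatorname{tr}G_1^{-1}\le2/3$. Also

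$$\Delta:=\operatorname{tr}G_1^{-1}-\operatorname{tr}G^{-1}\le\tfrac12\operatorname{tr}G_1^{-2}.$$

Hence $f^TG_1^{-2}f-\Delta(1+f^TG_1^{-1}f)$ has a nonnegative $\nu$-mean, and is nonnegative at some support point. At that point the Sherman–Morrison formula gives $\operatorname{tr}(G_1+ff^T)^{-1}\le\operatorname{tr}G^{-1}$. Starting from $G=2rI$ and repeating this step $m$ times, we obtain $N_0\ge(m/2-2r)I\ge mI/4$.

Apply this to $\bar N=(N+N')/2$. Then $J(N)$ and $J(N')$ are both at most $8J(N_0)$. Since $\operatorname{tr}(DADB)$ is increasing in the nonnegative definite matrices $A$ and $B$, the assertion follows. □

THEOREM 4.3. *For all $m,q\ge1$,*

$$\tfrac14\min(m,q)\le\Gamma(m,q)\le C\min(m,q).$$

PROOF. By Theorem 4.1 and Corollary 3.2, the upper bound follows if $H(d)\le CqH_0(d)$ for $m\ge16q$. Let a dot denote differentiation in direction $d$. The normal score is linear in the derivatives of the mean and the covariance. We can therefore write

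$$d^Ts=S_\mu+S_g+S_\sigma,$$

where the three terms arise from $\dot\mu$, $\dot g$ and $\dot\sigma$. Let $\|\cdot\|$ be the largest $L^2$ norm over designs with feedback, and $\|\cdot\|_0$ the largest over fixed schedules.

Under a fixed schedule, $S_\mu$ is orthogonal to $S_g+S_\sigma$. Together with Theorem 4.1, this gives

$$\|S_\mu\|^2=\|S_\mu\|_0^2\le H_0(d),\qquad\|S_g+S_\sigma\|_0^2\le H_0(d).$$

Put $\kappa=\dot\sigma/\sigma$. The term $S_\sigma$ is the conditional expectation of $\sum_t\kappa(x_t)(\epsilon_t^2-1)$ given the data, so $\|S_\sigma\|^2\le2m\max\kappa^2$. The contrasts between $m$ replicates at one point show that $H_0(d)\ge2(m-1)\max\kappa^2$. Hence

$$\|S_\sigma\|^2\le2H_0(d),\qquad\|S_g\|_0^2\le(1+\sqrt2)^2H_0(d).$$

After centering and scaling the responses, $S_g$ has the form (4.4) with $r=2q$ and

$$f=\frac1\sigma\begin{pmatrix}g\\\dot g\end{pmatrix},\qquad\Omega=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad D=\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

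Lemma 4.2 gives $\|S_g\|^2\le256q\|S_g\|_0^2$. The triangle inequality completes the upper bound.

For the lower bound use $l=\min(q,\lfloor m/2\rfloor)$ random effects. The design space consists of points $j=1,\dots,l$ with response $Lb_j+\epsilon$, and unit vectors $u\in\mathbb R^{l+1}$ with response $\theta u^T\bar b+\epsilon$. At $\theta=0$ a fixed schedule has information at most $m$, even if $b$ is observed.

With feedback, measure once at each $j$ and compute the posterior mean $\hat b$. Take the other measurements at the unit vector proportional to $(1,\hat b^T)^T$. The information is $(m-l)(1+\mathrm E|\hat b|^2)$, which tends to $(m-l)(l+1)$ as $L\to\infty$. Finally, $(m-l)(l+1)/m\ge\min(m,q)/4$. □

REMARK 4.4. Without normal responses there is no bound in terms of $m$ and $q$. In (2.3) take $m=2$ and $b\sim\mathcal N((0,\theta)^T,I_2)$ at $\theta=0$. Let $\eta(0,b)=Lb_1$ and $\eta(j,b)=b_2\chi_j(b_1)$ for $1\le j\le K$. Here $\chi_j$ is continuous with values in $[0,1]$, is supported in the $j$th of $K$ equally probable intervals, and satisfies $\mathrm E\chi_j(b_1)\ge1/(2K)$.

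A fixed schedule has information at most $2/K$, even if $b_1$ is observed. With feedback, measure at $0$ and then at the index of the interval containing $Y_1/L$. Then $\mathrm EY_2^2\le2$ and $\liminf_{L\to\infty}\partial_\theta\mathrm EY_2\ge1/2$. By the information inequality, $\liminf_{L\to\infty}V_0/V\ge K/16$.

**5. Random coefficient regression.** The extremal models of Section 4 were constructed for the purpose. We now consider an arbitrary given regression model

$$Y_t=f(x_t)^Tb+\epsilon_t,\qquad b\sim\mathcal N(\beta,\Omega),\qquad\theta=(\beta,\Omega),\quad\Omega>0,\tag{5.1}$$

where $m\ge2$, $f$ is continuous and $f(\mathcal X)$ spans $\mathbb R^q$. A known error variance, constant or not, can be absorbed into $f$.

Write the differential of $\psi$ as $c_1^Td\beta+\operatorname{tr}(c_2\,d\Omega)$ with $c_2$ symmetric. Let $\|\cdot\|_{\mathcal E}$ be the norm with unit ball (1.1). Its dual norm is $\|v\|_f=\max_x|f(x)^Tv|$. For a probability measure $\nu$ on $\mathcal X$ put $N_\nu=\int ff^Td\nu$. Elfving's theorem states that $\|z\|_{\mathcal E}^2=\min_\nu z^TN_\nu^-z$.

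The next theorem solves the design problem for large $m$. Its Bayesian part is related to the sequential estimation of polynomials in several means [see Hardwick and Stout (1996)]. Put

$$Z=c_1+2c_2(b-\beta),\qquad V_\infty=c_1^T\Omega c_1+2\operatorname{tr}(c_2\Omega c_2\Omega).$$

THEOREM 5.1. *In model (5.1), as $m\to\infty$,*

$$V=V_\infty+\frac1m\mathrm E\|Z\|_{\mathcal E}^2+o(1/m),\qquad V_0=V_\infty+\frac1m\min_\nu\mathrm E[Z^TN_\nu^-Z]+o(1/m).\tag{5.2}$$

*The first coefficient of $1/m$ is strictly smaller than the second if and only if the matrix $(c_1,c_2)$ has rank at least two. If $c_2=0$, then $V=V_0$ for every $m$.*

PROOF. The scores $S_d(b)$ of Remark 3.4 are exactly the centered polynomials of degree at most two. Put

$$\phi(b)=c_1^T(b-\beta)+(b-\beta)^Tc_2(b-\beta)-\operatorname{tr}(c_2\Omega).$$

Then $c^Td=\mathrm E[\phi S_d]$, $\mathrm E\phi^2=V_\infty$ and $\nabla\phi=Z$. Let $B(S)$ be the smallest mean squared error for predicting $S(b)$ from $m$ measurements with feedback. By (3.5) and the proof of Theorem 3.1,

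$$V=V_\infty+\max_S\{B(S)-\mathrm E(S-\phi)^2\},$$

where $S$ ranges over these polynomials. Replicating a nonsingular schedule gives $B(S)=O(1/m)\mathrm ES^2$, uniformly in $S$. The maximizers $S_m$ therefore converge to $\phi$, and

$$B(\phi)\le V-V_\infty\le B(S_m).\tag{5.3}$$

For the upper bound, spend a fraction $\delta$ of the measurements on a nonsingular schedule. Let $\tilde b$ be the posterior mean and put $\tilde Z=\nabla\phi(\tilde b)$. Spend the rest on a measurably chosen Elfving design for $\tilde Z^Tb$. This design has at most $q$ points, so rounding costs $O(1)$ measurements. The mean squared error for $\tilde Z^Tb$ is at most

$$\frac{\mathrm E\|\tilde Z\|_{\mathcal E}^2}{(1-\delta)m-O(1)},$$

and $\mathrm E\|\tilde Z\|_{\mathcal E}^2\le\mathrm E\|Z\|_{\mathcal E}^2$ by Jensen's inequality. The remainder

$$\phi(b)-\phi(\tilde b)-\tilde Z^T(b-\tilde b)=(b-\tilde b)^Tc_2(b-\tilde b)$$

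has $L^2$ norm $O(1/m)$. The first stage also predicts $S_m-\phi$ with mean squared error $o(1/m)$. Letting $m\to\infty$ and then $\delta\to0$, we get $\limsup mB(S_m)\le\mathrm E\|Z\|_{\mathcal E}^2$.

For the lower bound, let $v(b)$ be a smooth vector field with compact support, and let $\lambda$ be the density of $b$. Put

$$T=\operatorname{div}(v\lambda)/\lambda+\sum_tf(x_t)^Tv(b)\,\epsilon_t.$$

For any design and any predictor $\hat\phi$, integration by parts in $b$ gives $\mathrm E[(\hat\phi-\phi)T]=\mathrm E[v^TZ]$. Also $\mathrm ET^2=\mathrm E[v^TNv]+O(1)$. Expanding $\mathrm E(\hat\phi-\phi-T/m)^2\ge0$ yields

$$m\,\mathrm E(\hat\phi-\phi)^2\ge\mathrm E[2v^TZ-v^T(N/m)v]-O(1/m).\tag{5.4}$$

Now $v^T(N/m)v\le\|v\|_f^2$, and the supremum of $\mathrm E[2v^TZ-\|v\|_f^2]$ over such fields is $\mathrm E\|Z\|_{\mathcal E}^2$. With (5.3), this proves the first expansion.

For fixed schedules, use the minimizing $\nu$ in the second stage. In (5.4), pass to a subsequence along which $N/m$ converges before taking the supremum over $v$. This proves the second expansion.

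Let $\mathcal U$ be the column space of $(c_1,c_2)$. If $\dim\mathcal U=1$, one Elfving design is optimal for all values of $Z$, and the coefficients agree. Conversely, suppose that they agree, with minimizer $\nu$. Then $Z^TN_\nu^-Z=\|Z\|_{\mathcal E}^2$ almost surely. By continuity and homogeneity, $\nu$ is $z$-optimal for every $z\in\mathcal U$. At a support point $x$ the equivalence theorem gives

$$|f(x)^TN_\nu^-z|=\|z\|_{\mathcal E},\qquad z\in\mathcal U.$$

If $\dim\mathcal U\ge2$, the left side vanishes at some $z\ne0$, which is impossible.

Finally, write $d=(u,D)$. Theorem 4.1 gives $H(u,0)=H_0(u,0)$, and orthogonality gives $H_0(u,D)\ge H_0(u,0)$. If $c_2=0$, the maximum defining $V_0$ is attained with $D=0$, so $V_0\le V$. □

Thus feedback strictly improves on every fixed design for large $m$, unless the gradient of $\psi$ has rank one. The proof also supplies a simple rule: after a pilot stage, give each subject the classical Elfving design for its own vector $\tilde Z$.

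We next determine how large the ratio $V_0/V$ can be in a given model. The *Dvoretzky dimension* $k=k(\mathcal E)$ is the largest integer for which there is a linear map $A:\mathbb R^q\to\mathbb R^k$ with

$$\tfrac12\mathbb B_k\subset A\mathcal E\subset\mathbb B_k,\tag{5.5}$$

where $\mathbb B_k$ is the Euclidean unit ball. We use the Gaussian form of the Dvoretzky–Milman theorem [Milman (1971); Pisier (1989), Chapter 4]. It states that every centered normal vector $v$ in $\mathbb R^q$ satisfies

$$\mathrm E\|v\|_f^2\le Ck\max_x\mathrm E\{f(x)^Tv\}^2.\tag{5.6}$$

The same references give $k\ge C^{-1}\log q$ for every $\mathcal E$. Let $K$ be the smallest number of points $x^{(1)},\dots,x^{(K)}$ such that $\|v\|_f\le2\max_j|f(x^{(j)})^Tv|$ for all $v$.

A rule has *two stages* if some initial conditions are fixed in advance and all remaining conditions are functions of the responses to these. Let $\Gamma_\infty$ be the supremum of $V_0/V$ in model (5.1) over $m\ge8q$, $\Omega>0$ and $c\ne0$. Define $\Gamma_2$ in the same way, allowing only mixtures of two-stage rules in $V$.

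THEOREM 5.2. *For every model (5.1),*

$$C^{-1}k(\mathcal E)\le\Gamma_2\le Ck(\mathcal E),\qquad\Gamma_2\le\Gamma_\infty\le C\min\{q,\log^2(2K)\}.$$

PROOF. We use Corollary 3.2 and the notation of Lemma 4.2, with centered responses. For $d=(u,D)$ the score is $u^Tw+S_D$. The first term has second moment at most $H_0(d)$, and $\rho\le128H_0(d)$. It therefore suffices to bound $\mathrm E_\zeta S_D^2/\rho$. Lemma 4.2 gives the bound $Cq$ at once.

Put $\|v\|_*^2=\max_{N\in\mathcal N}v^TJ(N)v$. By (4.6) and (4.5),

$$\mathrm E_\zeta S_D^2\le\mathrm E_\zeta\|Dw\|_*^2,\qquad\|v\|_*^2\le h^T\Omega h+m\|v-\Omega h\|_f^2\quad\text{for all }h.\tag{5.7}$$

We first construct a suitable $h$. Let $W\ge0$ satisfy $\operatorname{tr}\{WJ(N)\}\le\rho$ on $\mathcal N$, and let $N_*$ maximize this trace. Put $B=J(N_*)$ and $R=I-\Omega B$. The differential of $J$ at $N_*$ is $dN\mapsto R^T(dN)R$. Optimality of $N_*$ therefore gives

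$$m\,f(x)^TRWR^Tf(x)\le\operatorname{tr}(N_*RWR^T),\qquad x\in\mathcal X.$$

By (4.5), $J(N_*)=B\Omega B+R^TN_*R$. Consequently,

$$\operatorname{tr}(WB\Omega B)+m\max_xf(x)^TRWR^Tf(x)\le\rho.\tag{5.8}$$

If $v\sim\mathcal N(0,W)$, take $h=Bv$ in (5.7). Then (5.6) and (5.8) give $\mathrm E\|v\|_*^2\le Ck\rho$.

For a two-stage rule, $w$ is the sum of the contributions of the two stages. Each is conditionally centered normal, with covariance at most $J(N)$ for some $N\in\mathcal N$. The preceding bound applies to each contribution to $Dw$, and so $\Gamma_2\le Ck$.

For a general rule, $w$ need not be normal. Apply (5.8) to the random matrix

$$W=DJD=\sum_tDa_ta_t^TD,$$

choosing $B$ measurably. Since $B$ depends on the whole schedule, we replace it by its conditional expectations. Let $\mathcal F_t=\sigma(z_1,\dots,z_t)$ and put

$$h=\sum_t\mathrm E[B\mid\mathcal F_{t-1}]Da_tz_t.$$

Orthogonality, Jensen's inequality and (5.8) give $\mathrm E[h^T\Omega h]\le\rho$. For fixed $x$, write

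$$X_x:=\sqrt m\,f(x)^T(Dw-\Omega h)=\sum_tr_tz_t,\qquad r_t=\mathrm E[\sqrt m\,f(x)^TRDa_t\mid\mathcal F_{t-1}].$$

Again by (5.8), $\mathrm E[\sum_{j\ge t}r_j^2\mid\mathcal F_{t-1}]\le\rho$. Put $Q=\sum_tr_t^2$. Expanding $Q^j$ over ordered indices and conditioning successively gives the energy inequality $\mathrm EQ^j\le j!\rho^j$ [compare Garsia (1973)]. Thus $\mathrm Ee^{Q/(2\rho)}\le2$.

The variable $\exp(2\lambda X_x-2\lambda^2Q)$ has mean one. The Cauchy–Schwarz inequality now gives $\mathrm Ee^{\lambda X_x}\le\sqrt2$ for $\lambda=\pm1/(2\sqrt\rho)$. A union bound over the $K$ points yields

$$m\,\mathrm E\|Dw-\Omega h\|_f^2\le C\rho\log^2(2K).$$

With (5.7), this completes the upper bounds.

For the lower bound we may assume $k\ge2$. Put $l=\lfloor k/2\rfloor$. After a projection, (5.5) holds in dimension $2l$. Split $A$ into blocks $A_1,A_2$ with $l$ rows each, and put $f_j=A_jf$. Take

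$$\Omega=A_1^TA_1,\qquad D=A_1^TA_2+A_2^TA_1.$$

For fixed $m$ and a fixed rule, information is continuous in $\Omega$, and so is $H_0$. It is therefore enough to work at this singular matrix. The score $S_D$ is then the score at $\tau=0$ in the model

$$Y=\{f_1(x)+\tau f_2(x)\}^Tb'+\epsilon,\qquad b'\sim\mathcal N(0,I_l).$$

Since $|f_2|\le1$, a fixed schedule has information at most $m$.

With feedback, spend half of the measurements on $l$ points at which $f_1$ spans $\mathbb R^l$. The posterior mean $\tilde b$ of $b'$, computed at $\tau=0$, satisfies $\mathrm E|\tilde b|^2\to l$ as $m\to\infty$. By (5.5) there is a representation with at most $2l+1$ points,

$$\begin{pmatrix}0\\\tilde b/(2|\tilde b|)\end{pmatrix}=\sum_rp_r\varepsilon_rAf(x_r),\qquad\varepsilon_r=\pm1.$$

Allocate the other measurements in the proportions $p_r$, and form $T=|\tilde b|\sum_rp_r\varepsilon_r\bar Y_r$ from their averages. Then $\mathrm E_\tau T=\frac\tau2\mathrm E_\tau[\tilde b^Tb']$. At $\tau=0$,

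$$\partial_\tau\mathrm ET=\tfrac12\mathrm E|\tilde b|^2,\qquad\mathrm ET^2\le\frac{\mathrm E|\tilde b|^2}{m/2-O(1)}.$$

By the information inequality, this two-stage rule has information at least $\{1-o(1)\}ml/8$. Hence $\Gamma_2\ge l/8$. □

REMARK 5.3. For $f(x)=x$ on the unit ball or the cube, (5.6) with a standard normal $v$ shows that $k$ is of order $q$. Both $\Gamma_2$ and $\Gamma_\infty$ are then of order $q$. For polynomial regression on an interval, $O(q)$ Chebyshev points suffice in the definition of $K$. Here $\Gamma_2$ is of order $\log q$, while $\Gamma_\infty$ lies between multiples of $\log q$ and $\log^2q$. We have not determined the order of $\Gamma_\infty$ in this case.

**6. Examples.** The first example is a pharmacokinetic model. The second shows that large gains also occur at the identity covariance matrix and for typical vectors $c$.

6.1. *First-order elimination with log-normal variation.* Let $b_1$ and $b_2$ be a subject's log concentrations at times $0$ and $T$. With first-order elimination and log-normal errors, the log response is

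$$Y=e(x)^Tb+\sigma\epsilon,\qquad e(x)=(1-x/T,\ x/T)^T,\qquad x\in[0,T].$$

For known $\sigma$ this is model (5.1) with $f=e/\sigma$. The population mean of the area under the concentration curve on $[0,T]$ is

$$\psi=\int_0^T\exp\{e(x)^T\beta+\tfrac12e(x)^T\Omega e(x)\}\,dx.$$

Its gradient $c_2$ with respect to $\Omega$ is positive definite. By Theorem 5.1, every fixed design is strictly suboptimal for all large $m$.

Here $\|z\|_{\mathcal E}=\sigma(|z_1|+|z_2|)$, and any design on $[0,T]$ is dominated by one on the two endpoints. The two coefficients in (5.2) are therefore

$$\sigma^2\mathrm E(|Z_1|+|Z_2|)^2\qquad\text{and}\qquad\sigma^2\left(\sqrt{\mathrm EZ_1^2}+\sqrt{\mathrm EZ_2^2}\right)^2.$$

The rule of Theorem 5.1 divides a subject's remaining assays between the two times in the ratio $|\tilde Z_1|:|\tilde Z_2|$. It presupposes that further assays can be ordered after the first results are known, for instance from stored samples.

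For other functionals, three measurements already give a visible gain. Take $\sigma=1$, $\Omega\to0$ and

$$D=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

A fixed schedule has limiting information $\frac12\sum_{j,t}\{e(x_j)^TDe(x_t)\}^2\le9/2$. With feedback, measure at $0$ and $T$. Then repeat time $0$ if the two centered responses have the same sign, and time $T$ otherwise. By (4.7) the limiting information is

$$\tfrac32+1+\mathrm E(|z_1|+|z_2|)^2=\tfrac92+\tfrac4\pi.$$

Corollary 3.2 gives $V_0/V>1.28$ for a suitable $c$ and all sufficiently small $\Omega$.

6.2. *Matrix sampling.* Each subject has a vector $b\sim\mathcal N(\beta,\Omega)$ of $q$ variables, and $m\ge2$ distinct coordinates of it are observed. Section 3 applies with the maxima restricted to unused coordinates. All entries of $\beta$ and $\Omega$ are unknown. We estimate

$$\psi=\sum_{i<j}c_{ij}\Omega_{ij},\qquad c_{ij}=c_{ji}=\pm1,$$

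and compare designs at $\beta=0$, $\Omega=I$.

PROPOSITION 6.1. *Fix $m$ and let the signs $c_{ij}$, $i<j$, be independent and uniform. As $q\to\infty$,*

$$\frac{V_0}{V}\longrightarrow1+\frac{4(m-2)}{3\pi}\qquad\text{in probability}.$$

PROOF. The responses $z_t$ are independent and standard normal under every design. In the direction $d=c$ the score is

$$G=\sum_tz_t\sum_{j<t}c_{x_jx_t}z_j.$$

Hence $H_0(c)=\binom m2$, and

$$H(c)\le h:=\sum_t\mathrm E\Big(\sum_{j<t}|z_j|\Big)^2=\binom m2+\frac4\pi\binom m3.$$

The uniform fixed design has a diagonal information matrix. Its entries are $m/q$ for the means, $m/(2q)$ for the variances and $\binom m2/\binom q2$ for the covariances. Together with Theorem 3.1, this gives

$$V_0=\binom q2^2\Big/\binom m2,\qquad V\ge\binom q2^2\Big/h.$$

It remains to show that the second bound is asymptotically attained.

By Hoeffding's inequality and a union bound, the following holds with probability tending to one. Uniformly over all sets of $l<m$ indices and all sign patterns, the number of other indices having that pattern of signs with the set is $\{1+o(1)\}q2^{-l}$. Fix signs with this property.

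Draw independent uniform signs $\eta_1,\dots,\eta_m$. Choose $x_t$ uniformly among the unused indices $i$ for which

$$c_{x_ji}=\eta_t\operatorname{sign}z_j\qquad\text{for all }j<t.$$

For this design $\zeta$ we have $G=\sum_t\eta_tz_t\sum_{j<t}|z_j|$ and $\mathrm EG^2=h$.

Given $(z,\eta)$, every schedule with the prescribed signs has probability $\{1+o(1)\}q^{-m}2^{\binom m2}$. Counting such schedules by adding one index at a time gives, uniformly in $i\ne i'$ and $j<t$,

$$\Pr(x_t=i\mid z,\eta)=\{1+o(1)\}q^{-1},$$

$$\Pr(x_j=i,\ x_t=i'\mid z,\eta)=\{1+o(1)\}q^{-2}(1+c_{ii'}\eta_t\operatorname{sign}z_j).$$

The variable $G$ is odd in $\eta$. Therefore the components of $M(\zeta)c=\mathrm E_\zeta[Gs]$ belonging to the means and variances are $o(q^{-1})$. The component belonging to $\Omega_{ii'}$ is

$$\frac2{q^2}\sum_{j<t}\mathrm E[Gz_jz_t(1+c_{ii'}\eta_t\operatorname{sign}z_j)]+o(q^{-2})=\frac{2h}{q^2}c_{ii'}+o(q^{-2}).$$

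It follows that

$$c=\frac{q^2}{2h}M(\zeta)c+e,$$

where the covariance components of $e$ are uniformly $o(1)$ and its other components are uniformly $o(q)$. The uniform fixed design gives $V(e)=o(q^4)$, while $V\{M(\zeta)c\}\le h$. Since $\sqrt V$ is a norm,

$$\sqrt{V(c)}\le\frac{q^2}{2\sqrt h}+o(q^2).$$

Thus $V_0/V\to h/\binom m2$, which is the stated limit. □

With five measurements per subject the limit is $2.27$. For almost all such functionals of sufficiently many variables, the locally optimal fixed design therefore needs more than twice as many subjects as the optimal design with feedback.
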